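# THE EFFECT OF NEGATIVE COLUMN SUMS ON AGGREGATION-BASED TWO-GRID METHODS FOR CONVECTION-DIFFUSION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notay's convergence guarantee for aggregation-based two-grid methods requires an M-matrix with nonnegative row and column sums. Upwind finite differences can give slightly negative column sums, even when the flow has zero divergence. We study what is lost when the column sums are only bounded below by $-\delta$ times the diagonal. For each quality threshold $\kappa\ge8$ and each small $\delta$, we construct a smooth divergence-free shear flow on an $N\times N$ grid, with a wavelength of order $\delta^{-1/2}$ mesh steps. At mesh Péclet numbers above a constant times $1/\delta$, and for a suitable right-hand side, GMRES then stagnates for at least a constant times $\delta N/\log(1/\delta)$ steps. This holds for every maximal aggregation that passes the quality test, with one damped Jacobi step or with Gauss–Seidel smoothing in a lexicographic order that does not follow the flow. For Jacobi smoothing, aggregates of bounded diameter, and dominant convection that advances in a fixed direction, we prove the nearly matching upper bound $O(\delta N+\log(1/\delta))$. In a periodic channel, a fixed smooth flow and suitable accepted aggregates can put an eigenvalue of the Jacobi two-grid scheme in any prescribed open set, although $\delta=O(h^2)$.

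**Key words.** multigrid, aggregation, convection-diffusion, M-matrix, GMRES, lower bound

## 1. Introduction

We consider linear systems

$$Au=b\tag{1.1}$$

obtained by applying upwind finite differences with mesh size $h$ to

$$-\nu\Delta u+\mathbf v\cdot\operatorname{grad}u=f,\qquad \operatorname{div}\mathbf v=0.\tag{1.2}$$

Aggregation-based multigrid groups the unknowns into small sets, each of which becomes a coarse unknown. Napov and Notay [10] showed that, for symmetric M-matrices with nonnegative row sums, a local test on each aggregate guarantees a convergence rate. Using the analysis in [11], Notay [12] extended the two-grid guarantee to nonsymmetric M-matrices whose row and column sums are nonnegative. His eigenvalue bound depends only on the threshold in the test, and it allows variable and recirculating flows.

The matrices coming from (1.2) do not quite satisfy this hypothesis. With $D=\operatorname{diag}(A)$, one has only

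$$A\mathbf 1\ge0,\qquad A^T\mathbf 1\ge-\delta D\mathbf 1\tag{1.3}$$

for some small $\delta$. Under the assumptions of [12, section 2], $\delta=O(h^2)$. This defect is treated heuristically in [12], where it has little effect on the reported iteration counts. It is natural to expect that the guarantee extends to all sufficiently small $\delta$.

Later work provides bounds on norms and fields of values [13]. There are also convergence theorems based on approximation properties [8], on a positive definite symmetric part [15], and on coarse grid corrections that are orthogonal in some inner product [9]. To our knowledge, none of these decides whether the local test suffices under (1.3).

We show that it does not, however small $\delta$ is.

- For the shear flow of section 2 on an $N\times N$ grid, with small enough viscosity, GMRES can stagnate for a constant times $\delta N/\log(1/\delta)$ steps (Theorem 4.6). The bound holds for all maximal aggregations that pass the test. For $\nu>0$ it therefore covers every output of the algorithm in [12], whatever the processing order and the number of passes. For fixed $\delta$, the iteration count has the same order as with no coarse grid.
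- For small $\delta$, dominant convection that advances in a fixed direction, and aggregates of bounded diameter, the Jacobi two-grid scheme reaches a fixed tolerance in $O(\delta N+\log(1/\delta))$ steps (Theorem 3.2). The lower bound is thus sharp up to logarithms of $1/\delta$.
- With closed streamlines, modeled by a periodic channel, the eigenvalue bound of [12] can fail for a fixed smooth flow, where $\delta=O(h^2)$. No closed proper subset of the complex plane can replace its inclusion region (Theorem 5.1).

It is well known that a coarse grid misrepresents the numerical diffusion across streamlines [2, 16]. Here it also misrepresents their direction. The test permits aggregation only where the shear profile is concave, so the extra coarse grid diffusion is correlated with the shear. This produces a net transverse drift, as in the ratchets of Büttiker [4] and Landauer [7]. To treat arbitrary aggregates we pass to cumulative fluxes, an idea related to Siegmund's duality [14]. The upper bound uses exponential weights, a standard tool for transport problems [6]. That favorable eigenvalues do not ensure fast GMRES convergence is known in general [5]; our example exhibits this for a specific discretization and preconditioner.

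Some restrictions should be stated. We treat two-grid methods with an exact coarse solve. The flow in the lower bound depends on the mesh and on the threshold, although it may be resolved by arbitrarily many points per wavelength. The constants are not optimized. The results are therefore asymptotic worst-case statements, and they do not conflict with the experiments in [12].

Section 2 describes the model problem. Section 3 gives the setting and the upper bound, and section 4 the lower bound. Closed streamlines are treated in section 5. Two technical lemmas are proved in Appendix A.

## 2. Discretization of a shear flow

Fix a threshold $\kappa\ge8$; the default in [12] is $10$. Set

$$p=\lceil4\kappa\rceil,\qquad \eta=\frac1{40000\,p}.$$

In this section, in section 4, and in Appendix A, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\kappa$, unless stated otherwise.

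Let $g_0$ be the convolution of $\operatorname{dist}(\cdot,\mathbb Z)$ with a smooth even probability density supported in $[-\eta,\eta]$. Define

$$g(\xi)=\tfrac54+g_0(\xi)+\tfrac1{4\pi}\sin2\pi\xi .$$

This function is smooth and 1-periodic, with $1\le g\le2$ and $|g'|\le\frac32$. Moreover,

$$g'\ge\tfrac12\ \text{ and }\ g''<0\ \text{ on }[\eta,\tfrac12-\eta],\qquad g''>0\ \text{ on }[\tfrac12+\eta,1-\eta].\tag{2.1}$$

Take the unit square with homogeneous Dirichlet conditions, $h=1/(N+1)$, and the divergence-free flow

$$\mathbf v(x_1,x_2)=-g\Big(\frac{x_1-px_2}{Lh}\Big)\,(p,1).\tag{2.2}$$

The parameter $L$ is the horizontal wavelength in mesh steps. We assume $N\ge L$, and "$L$ large" means larger than a constant depending on $\kappa$.

For a node $x=(i,j)$, $1\le i,j\le N$, write $s=i-pj$, $\xi=s/L$, and $g_s=g(s/L)$. Let $\varepsilon=\nu/h$, and let $A_\Delta$ be the five-point Laplacian with diagonal entries $4$. After multiplication by $h$, the upwind matrix is

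$$A=A_0+\varepsilon A_\Delta,\qquad (A_0u)_{ij}=g_s\big((p+1)u_{ij}-p\,u_{i+1,j}-u_{i,j+1}\big).\tag{2.3}$$

At a node not adjacent to the boundary, the row sum is zero and the column sum is

$$c_s=(p+1)g_s-p\,g_{s-1}-g_{s+p}.\tag{2.4}$$

Next to the boundary both sums can only be larger. Since $(p+1)s=p(s-1)+(s+p)$, we have $c_s=O(L^{-2})$. Hence (1.3) holds with $\delta=CL^{-2}$. Also, $c_s$ is positive (negative) if $g$ is strictly concave (convex) on $[(s-1)/L,(s+p)/L]$.

## 3. Two-grid analysis

### 3.1. General setting

Let the nodes be partitioned into aggregates $G_1,\dots,G_{n_c}$ and a possibly empty set $G_0$, which has no coarse unknown. The columns of the prolongation $P$ are the indicator vectors of the aggregates. Put

$$A_c=P^TAP,\qquad Z=PA_c^{-1}P^T,\qquad \Pi=P(P^TDP)^{-1}P^TD .$$

The iteration matrix $T$ and the preconditioner $B^{-1}$ are given by

$$T=(I-M_2^{-1}A)^{\nu_2}(I-ZA)(I-M_1^{-1}A)^{\nu_1}=I-B^{-1}A.\tag{3.1}$$

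We mainly consider the two schemes of [12].

- **(J)** One damped Jacobi step: $\nu_1=0$, $\nu_2=1$, $M_2=2D$.
- **(GS)** Gauss–Seidel smoothing: $\nu_1=\nu_2=1$, with $M_1$ and $M_2$ the lower and upper triangular parts of $A$, both including the diagonal.

With zero initial guess and right preconditioning, the $k$th residual of GMRES or GCR, restarted or not, is $Q(AB^{-1})b$. Here $Q$ is a polynomial of degree at most $k$ with $Q(0)=1$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_D^2=u^TDu$.

Let $A_S=\frac12(A+A^T)$. A set $G$ *passes the quality test* if, for all real $u$,

$$\min_t\sum_{x\in G}a_{xx}(u_x-t)^2\le\frac\kappa2\Big(\sum_{\{x,x'\}\subset G}|(A_S)_{xx'}|(u_x-u_{x'})^2+\sum_{x\in G}(A_S\mathbf 1)_x\,u_x^2\Big).\tag{3.2}$$

This is the semidefiniteness test of [12, section 4], which is applied there whatever the signs of the column sums. The criterion in [12] for putting a node in $G_0$ is

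$$(A_S\mathbf 1)_x\ge\frac2\kappa\,a_{xx}.\tag{3.3}$$

We call a partition *admissible* if every aggregate with at least two nodes passes (3.2) and every node of $G_0$ satisfies (3.3). A node that forms an aggregate by itself is a *singleton*. An admissible partition is *maximal* if $G_0$ contains all nodes satisfying (3.3) and no pair of neighboring singletons passes (3.2).

When the sparsity pattern is symmetric, as it is for $\nu>0$, Algorithm 4.1 of [12] always returns a maximal admissible partition. Indeed, its first pass leaves a node alone only if no unassigned neighbor forms an acceptable pair with it. Later passes only merge aggregates, subject to (3.2).

We shall use the following standard fact [1]. Suppose that a matrix has nonpositive offdiagonal entries and nonnegative row sums, and that each row is linked by a chain of nonzero entries to a row with positive sum. Then the matrix has a nonnegative inverse. This applies to $A$ and $A_c$ in sections 4 and 5.

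### 3.2. Preliminary results

For comparison, we recall [12, Theorem 3.4]. Let $A$ be a nonsingular M-matrix that satisfies (1.3) with $\delta=0$ and has $A_S$ positive definite. For an admissible partition and scheme (J), the eigenvalues of $B^{-1}A$ satisfy

$$|\lambda-\tfrac12|\le\tfrac12,\qquad \operatorname{Re}\lambda\ge1/\kappa.\tag{3.4}$$

Hence $T$ has spectral radius at most $(1-1/\kappa)^{1/2}$. The next lemma restates the ingredients of this result, keeping track of $\delta$.

**Lemma 3.1.** *Let $A$ have positive diagonal and nonpositive offdiagonal entries and satisfy (1.3). Let the partition be admissible.*

1. *$\frac2\kappa\|(I-\Pi)u\|_D^2\le u^TAu+\frac\delta2\|u\|_D^2$ for all real $u$.*
2. *$\frac12\|D^{-1}Au\|_D^2\le u^TAu+\frac\delta2\|u\|_D^2$ for all real $u$.*
3. *If $A$ and $A_c$ are nonsingular, scheme (J) has $B=A\Pi+2D(I-\Pi)$.*

*Proof.* (1) We have

$$u^TAu=\sum_{\{x,x'\}}|(A_S)_{xx'}|(u_x-u_{x'})^2+\sum_x(A_S\mathbf 1)_xu_x^2 .\tag{3.5}$$

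Drop the pairs that are not inside an aggregate. Then use (3.2) on aggregates with at least two nodes, (3.3) on $G_0$, and $(A_S\mathbf 1)_x\ge-\frac\delta2a_{xx}$ on singletons.

(2) Write $(Au)_x=\sum_{x'\ne x}|a_{xx'}|(u_x-u_{x'})+(A\mathbf 1)_xu_x$. The weights are nonnegative and sum to $a_{xx}$. The Cauchy–Schwarz inequality and (3.5) give

$$\|D^{-1}Au\|_D^2\le2u^TAu-\sum_x(A^T\mathbf 1)_xu_x^2 .$$

(3) The matrix $B^{-1}=\frac12D^{-1}+(I-\frac12D^{-1}A)Z$ maps $A\Pi$ to $\Pi$ and $2D(I-\Pi)$ to $I-\Pi$. ∎

### 3.3. An upper bound without recirculation

We express the absence of recirculation by a function $\phi$ that increases downstream.

**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $A$ and the partition be as in Lemma 3.1. Let $\phi$ be a vector with entries in $[0,\Lambda]$ such that $|\phi_x-\phi_{x'}|\le1$ whenever $a_{xx'}\ne0$ or $x,x'$ lie in the same aggregate. Assume that, for some $\chi\in(0,1]$,*

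$$\sum_{x'}(a_{x'x}-a_{xx'})(\phi_x-\phi_{x'})\ge\chi\,a_{xx}\qquad\text{for all }x.\tag{3.6}$$

*If $0<\delta\le c_0\chi^2$, then $A$ and $A_c$ are nonsingular, and scheme (J) satisfies, for all $b$ and $k\ge1$,*

$$\|(I-AB^{-1})^kb\|_{D^{-1}}\le\frac{C_0}{\delta}\,e^{8\delta\Lambda/\chi}\Big(1-\frac1{2\kappa}\Big)^{k/2}\|b\|_{D^{-1}}.\tag{3.7}$$

*Proof.* Put $\theta=8\delta/\chi$, so that $\theta\le8c_0$ and $\theta^2\le64c_0\delta$. Define

$$\Theta=\operatorname{diag}(e^{\theta\phi_x}),\qquad \hat A=\Theta^{-1}A\Theta,\qquad \hat\Pi=\Theta^{-1}\Pi\Theta,\qquad \mathcal E(u)=u^T\hat Au .$$

In this proof, $O(\cdot)$ involves absolute constants, and $o(1)$ tends to zero with $c_0$, uniformly in all data.

By (3.6) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$, the symmetric part of $\hat A$ satisfies

$$(\hat A_S\mathbf 1)_x\ge(A_S\mathbf 1)_x+(4\delta-2\theta^2)a_{xx}.$$

The symmetric matrix $\hat A_S-e^{-\theta}A_S$ has nonpositive offdiagonal entries. For small $c_0$ its row sums are therefore at least $3\delta a_{xx}$, and

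$$\mathcal E(u)\ge e^{-\theta}u^TAu+3\delta\|u\|_D^2 .$$

Lemma 3.1 now gives

$$\tfrac2\kappa\|(I-\Pi)u\|_D^2\le e^\theta\mathcal E(u),\qquad \tfrac12\|D^{-1}Au\|_D^2\le e^\theta\mathcal E(u),\qquad 2\delta\|u\|_D^2\le\mathcal E(u).\tag{3.8}$$

In particular, $\theta\|u\|_D=o(1)\,\mathcal E(u)^{1/2}$. Entrywise we have $|\hat\Pi-\Pi|\le(e^\theta-1)\Pi$ and $|\hat A-A|\le(e^\theta-1)|A|$. With (1.3) and the Schur test, this shows that $\hat\Pi-\Pi$ and $D^{-1}(\hat A-A)$ have $D$-norm $O(\theta)$.

Let $u$ satisfy $P^TA\Theta u=0$, and set $f=(I-\hat\Pi)u$ and $r=D^{-1}\hat Au$. Then $\hat\Pi r=0$. Since $\Pi$ is self-adjoint in the $D$-inner product, it follows that $r^TD\hat\Pi u=O(\theta)\|u\|_D\|r\|_D$. Together with (3.8), this yields

$$\|f\|_D^2\le(1+o(1))\tfrac\kappa2\mathcal E(u),\qquad \|r\|_D^2\le(2+o(1))\mathcal E(u),\qquad r^TDf\ge(1-o(1))\mathcal E(u).$$

For small $c_0$ we conclude that

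$$\|f-\tfrac12r\|_D^2\le\|f\|_D^2-\tfrac13\mathcal E(u)\le\Big(1-\frac1{2\kappa}\Big)\|f\|_D^2,\qquad \|r\|_D\le3\|f\|_D.\tag{3.9}$$

By (3.8), $A$ is nonsingular. If $\Theta u$ also lies in the range of $P$, then $f=0$, and (3.9) forces $u=0$. Thus $A_c$ is nonsingular.

Apply (3.9) to $u_k=\Theta^{-1}(I-ZA)T^{k-1}A^{-1}b$. Since $(I-\Pi)Z=0$, the associated vectors satisfy $f_{k+1}=f_k-\frac12r_k$ and $f_1=(I-\hat\Pi)\hat A^{-1}\Theta^{-1}b$. By (3.8), $\|f_1\|_D\le\delta^{-1}\|b\|_{D^{-1}}$. Finally,

$$(I-AB^{-1})^kb=\Theta D\big(I-\tfrac12D^{-1}\hat A\big)r_k,$$

and (3.7) follows. ∎

Consider an upwind matrix on a square or cube, with $\nu=O(h)$ and aggregates of bounded diameter in mesh steps. If $\mathbf v$ is bounded and one component has fixed sign and stays away from zero, we may take $\phi$ affine in the corresponding grid index. Then $\chi$ is independent of $h$, and $\Lambda=O(N)$. For small $\delta$, a fixed tolerance is reached in

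$$O\big(\delta N+\log(1/\delta)\big)\tag{3.10}$$

steps. For a fixed Lipschitz flow of this kind one may take $\delta$ proportional to $h$, which gives $O(\log N)$ steps.

## 4. Lower bound

In this section $A$ is the matrix (2.3). For Gauss–Seidel smoothing, the grid rows are numbered from top to bottom, each from left to right. Some restriction on the numbering is needed for a bound that is uniform as $\nu\to0$, because a downstream sweep is exact when $\nu=0$.

### 4.1. The aggregates

Let $I_+=[2\eta,\frac12-2\eta]+\mathbb Z$ and $I_-=I_++\frac12$.

**Lemma 4.1.** *Let $L$ be large and $0\le\varepsilon\le\frac18$. Every maximal admissible partition has the following properties.*

1. *$G_0$ consists of the nodes with $i=1$ or $i=N$.*
2. *Every aggregate is a horizontal segment of at most $p$ nodes.*
3. *Among the nodes with $2\le i,j\le N-1$, those with $\xi\in I_-$ are singletons. Two horizontal neighbors with $\xi\in I_+$ are never both singletons.*

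*Proof.* (1) For $2\le i\le N-1$, let $\sigma_x$ be $a_{xx}$ minus the moduli of the two horizontal couplings of $x$ in $A_S$. Then

$$(A_S\mathbf 1)_x\le\sigma_x=g_s+2\varepsilon+\tfrac p2(g_s-g_{s-1})\le2g_s\le\frac{a_{xx}}{2\kappa},$$

so (3.3) fails. For $i=1$ or $i=N$, we have $(A_S\mathbf 1)_x\ge\frac p2g_s+\varepsilon-O(1/L)\ge\frac14a_{xx}$, so (3.3) holds.

(2) Write $d(S)=\sum_{x\in S}a_{xx}$. Let $S$ be a nonempty subset of an aggregate $G$ with $d(S)\le d(G)/2$. Let $H(S)$ be the sum of the moduli of the horizontal couplings in $A_S$ between $S$ and $G\setminus S$. Testing (3.2) with the indicator of $S$ gives

$$\frac{d(S)}2\le\frac\kappa2\Big(\sum_{x\in S}\sigma_x+H(S)\Big),\qquad\text{hence}\qquad d(S)\le2\kappa H(S).$$

If $G$ consisted of several maximal horizontal segments, the lightest would have $H(S)=0$, which is impossible. So $G$ is a segment. If $|G|\ge2$, cut it in the middle and let $S$ be the lighter part. Then $(p+1)\lfloor|G|/2\rfloor\le2\kappa(p+\varepsilon)$, so $|G|<4\kappa+1\le p+1$.

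(3) At these nodes $(A_S\mathbf 1)_x=c_s/2$. Taking $u=\mathbf 1$ in (3.2) shows that an aggregate with at least two nodes has $\sum c_s\ge0$. By (2) and (2.1), it cannot contain a node with $\xi\in I_-$.

For two horizontal neighbors with $\xi\in I_+$, both column sums are positive. If $x$ is the left one, then $\frac\kappa2(\frac p2g_s+\varepsilon)\ge a_{xx}$. The pair therefore passes (3.2), and maximality applies. ∎

### 4.2. The coarse grid Green function

Exact transport follows the lines of constant $s$. The next lemma is the main step. It implies that the coarse grid Green function decays exponentially along these lines. For a positive vector $w$, let $\|u\|_w=\max_x|u_x|/w_x$, with the same notation for the induced matrix norm.

**Lemma 4.2.** *There are $\alpha,\gamma\in(0,1)$, depending only on $\kappa$, with the following property. If $L$ is large and $0\le\varepsilon\le cL^{-2}$, then every maximal admissible partition satisfies*

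$$\|Z\|_w\le CL^2,\qquad\text{where}\quad w_{ij}=\exp\Big(-\frac{\alpha s}{2L}+\frac{\gamma j}{4L^2}\Big).\tag{4.1}$$

*Proof.* We first treat $Z_0=P(P^TA_0P)^{-1}P^T$.

*Step 1: cumulative fluxes.* The rows of $Z_0$ vanish on $G_0$ and are equal within each aggregate, where $w$ varies by a bounded factor. It thus suffices to consider the row $u^T$ that belongs to the leftmost node $x_0=(i_0,j_0)$ of an aggregate. The vector $u$ is nonnegative, constant on aggregates, and zero on $G_0$. It satisfies $P^TA_0^Tu=P^Te_{x_0}$, where $e_{x_0}$ is a unit coordinate vector.

Write $g_{ij}=g_{i-pj}$, and put

$$U_{ij}=\sum_{i'\le i}g_{i'j}u_{i'j},\qquad U_{i0}=0 .$$

Let $[l,r]\times\{j\}$ be an aggregate. Summing the coarse equations of row $j$ up to this aggregate gives

$$U_{rj}+p\,g_{rj}u_{rj}-U_{r,j-1}=\begin{cases}1&\text{if }j=j_0\text{ and }r\ge i_0,\\0&\text{otherwise.}\end{cases}\tag{4.2}$$

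Hence $0\le U\le1$. Moreover, $U$ vanishes for $j<j_0$, and also for $j=j_0$, $i<i_0$.

For $i\in[l,r]$, set $n_-=i-l+1$ and $n_+=r-i+p$. Define averages $g_\pm$ and a weight $t$ by

$$n_-g_-=\sum_{l\le i'\le i}g_{i'j},\qquad n_+g_+=\sum_{i<i'\le r}g_{i'j}+p\,g_{rj},\qquad t=\frac{n_-g_-}{n_-g_-+n_+g_+}.$$

Since $u$ is constant on the aggregate, $U_{ij}-U_{l-1,j}=n_-g_-u_{rj}$. For $j>j_0$, (4.2) gives $U_{r,j-1}-U_{l-1,j}=(n_-g_-+n_+g_+)u_{rj}$. Therefore

$$U_{ij}=(1-t)\,U_{l-1,j}+t\,U_{r,j-1}\qquad(j>j_0).\tag{4.3}$$

*Step 2: moments of the recursion.* The two nodes on the right of (4.3) have coordinates $s-n_-$ and $s+n_+$. Taylor expansion gives

$$tn_+-(1-t)n_-=\frac{n_-n_+(g_--g_+)}{n_-g_-+n_+g_+}=-\frac{n_-n_+}{L}\,d\,\frac{g'(\xi)}{g(\xi)}+O(L^{-2}),$$

$$tn_+^2+(1-t)n_-^2=n_-n_++O(L^{-1}).$$

Here $(n_-+n_+)\,d$ is the mean value of the index $i'$ in the average $g_+$ minus its mean value in $g_-$. For a singleton this difference is zero. Otherwise it lies between $\frac12$ and $r-l$. As $n_-+n_+=r-l+1+p\le2p$, we obtain

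$$d=0\ \text{ for singletons},\qquad \frac1{4p}\le d\le1\ \text{ otherwise}.$$

*Step 3: a supersolution.* Choose a smooth 1-periodic function $\beta$ with $-4\le\beta\le200\eta$ such that

- $\beta=-4$ outside $I_+\cup I_-$, and $\beta\le-\eta$ on $I_-$;
- $\beta=200\eta$ on $[3\eta,\frac12-3\eta]$, and $\beta=-\eta$ on $[\frac12+3\eta,1-3\eta]$.

Then $\alpha:=\int_0^1\beta\ge199\eta(\frac12-6\eta)-48\eta>0$. Put

$$\Phi(\xi)=\int_{-\infty}^{\xi}\exp\Big(\int_0^{\xi'}\beta\Big)\,d\xi' .$$

We have $\Phi''=\beta\Phi'$, and both $e^{-\alpha\xi}\Phi$ and $e^{-\alpha\xi}\Phi'$ are positive and periodic. By Step 2,

$$(1-t)\Phi\Big(\xi-\frac{n_-}L\Big)+t\,\Phi\Big(\xi+\frac{n_+}L\Big)-\Phi(\xi)=\frac{\Phi'(\xi)}{L^2}\big(F+O(L^{-1})\big),\tag{4.4}$$

where $F=n_-n_+(\beta/2-d\,g'/g)$.

Consider the nodes with $2\le i,j\le N-1$. Call such a node *bad* if it is a singleton with $\xi\in I_+$. We have $n_-n_+\ge p$, with equality for singletons. Lemma 4.1 and (2.1) give the following bounds.

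| Node | Bound on $F$ |
|---|---|
| $\xi\notin I_+\cup I_-$ | $F\le-p/2$ |
| $\xi\in I_-$ | $F\le-p\eta/2$ |
| $\xi\in I_+$, not a singleton | $F\le-2400\,p\eta$ |
| bad | $F\le100\,p\eta$ |

To deal with the last case, define $\Psi_x=\Phi(\xi)+400\,p\eta L^{-2}\Phi'(\xi)$ at bad nodes and $\Psi_x=\Phi(\xi)$ at all other nodes.

Replacing $\Phi$ by $\Psi$ on the left of (4.4) increases $F$ by at most $400p\eta$. It changes nothing when $\xi\in I_-$, since no bad node is then involved for large $L$. At a bad node, the left neighbor is not bad and $t=1/(p+1)\le\frac12$, so $F$ decreases by at least $200p\eta$. The modified $F$ is thus at most $-p\eta/2$ in every case.

Consequently there is $\gamma\in(0,1)$ such that, for large $L$,

$$(1-t)\Psi_{l-1,j}+t\,\Psi_{r,j-1}\le e^{-\gamma/L^2}\Psi_{ij}\qquad(2\le i,j\le N-1).$$

Hence $W_{ij}=e^{-\gamma j/L^2}\Psi_{ij}$ is a supersolution of (4.3) at these nodes.

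*Step 4: comparison.* The inequality $U_{ij}\le CW_{ij}/W_{x_0}$ holds in row $j_0$ and for $i=1$. Induction on $j$, and on $i$ within each row, extends it to $j\le N-1$. If $j_0<N$, it also holds in the last row with a larger $C$, because (4.2) gives $U_{iN}\le U_{r,N-1}$.

In terms of $w$, this implies that

$$\frac{w_{ij}}{w_{x_0}}\le C\,U_{ij}^{-1/2}\exp\Big(-\frac{\gamma(j-j_0)}{4L^2}\Big)\qquad\text{wherever }u_{ij}>0 .$$

In each row, $u_{ij}\le U_{ij}-U_{i-1,j}$ and $\sum_i(U_{ij}-U_{i-1,j})\,U_{ij}^{-1/2}\le2$, where terms with $U_{ij}=0$ are omitted. Summing over $j\ge j_0$ yields $u^Tw\le CL^2w_{x_0}$. Thus $\|Z_0\|_w\le CL^2$.

Finally, $Z=Z_0-\varepsilon Z_0A_\Delta Z$ and $\|A_\Delta\|_w\le C$. This gives (4.1) when $\varepsilon\le cL^{-2}$. ∎

### 4.3. Stagnation

In contrast, the fine grid Green function stays within a distance of order $\sqrt N$ from a streamline. We also need a bound on the inverse of $X=AB^{-1}$. The next two lemmas are proved in Appendix A.

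**Lemma 4.3.** *There is $\tau\in(0,1)$, depending only on $\kappa$, such that the following holds for $0\le\varepsilon\le c$ and $N\ge C$. Let $z$ be the indicator of $\{(i,1):i\le\sqrt N\}$, and let $y=A^{-T}z$. Let $b$ equal $y$ on*

$$\Sigma_\tau=\{(i,j):\ j\ge\tau N,\ |s|\le\sqrt N/\tau\}$$

*and vanish elsewhere. Then $0\le y\le6$, $\|b\|^2\ge cN^{3/2}$, and $y^Tb\ge0.95\,\|y\|\,\|b\|$.*

**Lemma 4.4.** *Let $L$ be large, $0<\vartheta\le c$, and $0\le\varepsilon\le c\vartheta$. For a maximal admissible partition and scheme (J) or (GS), the matrix $X$ is nonsingular, and $\|X^{-\ell}\|\le e^{\vartheta N}(C/\vartheta)^\ell$ for all $\ell\ge0$.*

Small moments $y^TX^\ell b$ do not alone imply stagnation, since a residual polynomial may have huge coefficients. The following lemma excludes this.

**Lemma 4.5.** *Let $X$ be any nonsingular matrix with $\|X^{-\ell}\|\le HK^\ell$ for all $\ell\ge0$, where $H,K\ge1$. Let $y,b$ be unit vectors with $y^Tb\ge0.95$ and $|y^TX^\ell b|\le m$ for $1\le\ell\le k$. If $mH(4K)^k\le0.01$, then $\|Q(X)b\|\ge0.9$ for every polynomial $Q$ of degree at most $k$ with $Q(0)=1$.*

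*Proof.* We may assume $\|Q(X)b\|\le1$. Write

$$Q(\zeta)=\sum_\ell q_\ell\zeta^\ell=\prod_i(1-\zeta/\zeta_i),\qquad |Q|_1=\sum_\ell|q_\ell| .$$

For $|\zeta|\le\varrho:=1/(2K)$, the matrix $R(\zeta)=(I-\zeta X^{-1})^{-1}$ has norm at most $2H$, and

$$Q(\zeta)R(\zeta)=R(\zeta)Q(X)-\sum_{\ell=1}^kq_\ell\sum_{i=0}^{\ell-1}\zeta^iX^{\ell-i}.$$

The analytic function $Q(\zeta)\,y^TR(\zeta)b$ is therefore bounded by $2H+2m|Q|_1$ on this disc. Its value at zero is at least $0.95$. Jensen's formula gives

$$0.95\prod_i\max(1,\varrho/|\zeta_i|)\le2H+2m|Q|_1 .$$

On the other hand,

$$|Q|_1\le\prod_i(1+1/|\zeta_i|)\le(4K)^k\prod_i\max(1,\varrho/|\zeta_i|).$$

Together these give $|Q|_1\le3H(4K)^k$. Hence $|y^TQ(X)b|\ge0.95-m|Q|_1\ge0.9$. ∎

**Theorem 4.6.** *For every $\kappa\ge8$ there are $L_0,c_*>0$ with the following property. Let $N\ge L\ge L_0$ and $0\le\nu\le c_*h/L^2$, and let $A$ be the matrix (2.3). There is $b\ne0$ such that, for every maximal admissible partition, the following statements hold.*

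1. *For scheme (J), and for scheme (GS) in the numbering above,*
$$\|Q(AB^{-1})b\|\ge0.9\,\|b\|\tag{4.5}$$
*for every polynomial $Q$ with $Q(0)=1$ and degree*
$$k\le c_*\frac{N}{L^2\log L}.\tag{4.6}$$
2. *Let (3.1) use any fixed numbers $\nu_1,\nu_2$ of these Jacobi or Gauss–Seidel steps. Then (4.5) holds for the stationary iteration, $Q(\zeta)=(1-\zeta)^k$, with the constant in (4.6) depending also on $\nu_1$ and $\nu_2$.*

*Proof.* Take $z$, $y$, and $b$ from Lemma 4.3. They do not depend on the partition.

The weight $w$ changes by a factor $1+O(1/L)$ between neighbors, so $\|A\|_w\le C$. In the chosen numbering, each triangular part of $A$ contains only one of the two convective couplings. It is therefore row diagonally dominant with margin at least $1$. For large $L$, all the smoothers thus satisfy $\|M_i^{-1}\|_w\le C$.

Expanding (3.1) writes $B^{-1}$ as a sum of products of $A$, $M_1^{-1}$, $M_2^{-1}$, and at most one factor $Z$. By Lemma 4.2, $\|B^{-1}\|_w\le CL^2$.

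Put $c_1=\gamma\tau/16$. Since $b$ is supported in $\Sigma_\tau$,

$$\|b\|_w\le6\exp\Big(-\frac{\gamma\tau N}{4L^2}+\frac{\alpha\sqrt N}{2\tau L}\Big)\le Ce^{-2c_1N/L^2}.$$

Further, $z^Tw\le C\sqrt N$ and $y^TX^\ell b=z^TB^{-1}X^{\ell-1}b$. It follows that

$$\frac{|y^TX^\ell b|}{\|y\|\,\|b\|}\le m:=(CL^2)^ke^{-2c_1N/L^2}\qquad(1\le\ell\le k).\tag{4.7}$$

(1) Apply Lemma 4.4 with $\vartheta=c_1/L^2$, which is allowed for small $c_*$ and large $L_0$. It gives $H=e^{c_1N/L^2}$ and $K=CL^2$. Thus

$$mH(4K)^k\le(CL^4)^ke^{-c_1N/L^2}.$$

For small $c_*$, this is at most $0.01$ whenever $k\ge1$ satisfies (4.6). Lemma 4.5, applied to the normalized vectors, proves (4.5). The case $k=0$ is trivial.

(2) The estimate (4.7) remains valid with $C$ depending on $\nu_1$ and $\nu_2$. Hence $\|(I-X)^kb\|\ge(0.95-2^km)\|b\|$, which gives the claim. ∎

Theorem 3.2 applies to the same matrices, with $\phi_{ij}=(N-i)/p$ and $\chi=1/(2p+3)$. Choosing $L=C\delta^{-1/2}$ gives a two-sided estimate.

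**Corollary 4.7.** *Fix $\kappa\ge8$. Let $\delta>0$ be small enough, $N\ge C\delta^{-1/2}$, and $0\le\nu\le c\delta h$. There is a flow (2.2) whose matrix satisfies (1.3) and has the following property. For every maximal admissible partition, the worst-case number $k$ of unrestarted GMRES steps needed to halve the residual with scheme (J) satisfies*

$$c\,\frac{\delta N}{\log(1/\delta)}\le k\le C\big(\delta N+\log(1/\delta)\big).$$

For fixed $\delta$ the count is of order $N$. Damped Jacobi alone also needs only $O(N)$ steps, since by (A.1) below it contracts uniformly in the maximum norm with weight $e^{-j}$.

The eigenvalues give no warning of this behavior. By (3.7), the spectral radius of $T$ for scheme (J) is at most $(1-1/(2\kappa))^{1/2}$.

## 5. Closed streamlines

We now show that the eigenvalue bound itself can fail, for a flow that does not depend on $h$.

Consider the channel $0<x_1-x_2<1$, with Dirichlet conditions on the walls and periodicity under translation by $(1,1)$. Let $\mathbf v=g(x_1-x_2)(1,1)$, where $g$ is a new profile to be chosen. This flow has zero divergence, and its streamlines are closed. With $h=1/N$, $\nu=\varepsilon h$, $s=i-j$, and $g_s=g(sh)$, the scaled upwind matrix is

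$$(Au)_{ij}=g_s(2u_{ij}-u_{i-1,j}-u_{i,j-1})+\varepsilon(A_\Delta u)_{ij},\qquad1\le s\le N-1.\tag{5.1}$$

Its order is $n=N(N-1)$. The interior column sums are $2g_s-g_{s-1}-g_{s+1}$, so (1.3) holds with $\delta=O(h^2)$ for fixed smooth $g$.

**Theorem 5.1.** *Let $\varepsilon\ge0$, and let $\mathcal O\subset\mathbb C$ be open and nonempty. There is a smooth profile with $1\le g\le2$ such that the following holds for all sufficiently small $h$. The matrix (5.1) has a partition into pairs and singletons, admissible for $\kappa=8$ and with $n_c\le0.51\,n$, for which $B^{-1}A$ with scheme (J) has an eigenvalue in $\mathcal O$.*

*Proof.* Let $J\subset[0,1]$ be a finite union of closed intervals on which $g''\le0$. In each interval, group consecutive indices into pairs $\{s,s+1\}$ with $[(s-1)h,(s+2)h]\subset J$, leaving out a bounded number of indices. Aggregate the corresponding nodes $(i,j)$ and $(i+1,j)$. All other nodes are singletons, and $G_0$ is empty.

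Put $q=g+2\varepsilon$, so that $a_{xx}=2q_s$. Both nodes of a pair have $(A_S\mathbf 1)_x\ge0$, and their coupling in $A_S$ has modulus $q_{s+1}/2$. Hence (3.2) holds with $\kappa=8$.

By Lemma 3.1(3), for $\lambda\ne1$,

$$A-\lambda B=\big(A-2\lambda D(I-\Pi)\big)(I-\lambda\Pi),$$

and the last factor is invertible. It therefore suffices to find $u\ne0$ with

$$Au=2\lambda D(I-\Pi)u.\tag{5.2}$$

We seek $u$ depending only on $s$, with $u_0=u_N=0$. Put

$$d_s=u_{s+1}-u_s,\qquad \zeta=\frac{\lambda}{1-2\lambda},\qquad t_s=\frac{q_{s+1}-q_s}{q_{s+1}+q_s}.$$

Then $(Au)_s=q_s(d_{s-1}-d_s)$. At a singleton, (5.2) reads $d_s=d_{s-1}$. On a pair it reads

$$d_{s-1}-d_s=-2\lambda(1+t_s)d_s,\qquad d_s-d_{s+1}=2\lambda(1-t_s)d_s,$$

or equivalently

$$d_s=\frac{1+2\zeta}{1-2\zeta t_s}\,d_{s-1},\qquad d_{s+1}=\frac{1+2\zeta t_s}{1-2\zeta t_s}\,d_{s-1}.$$

Start from $d_0=1$. The remaining boundary condition is $F_h(\zeta):=h\sum_{s=0}^{N-1}d_s=0$. We have $t_s=\frac h2(q'/q)(sh)+O(h^2)$. Thus, on every bounded set, $F_h$ is analytic for small $h$ and converges uniformly to

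$$F(\zeta)=\int_0^1\big(1+\zeta\,1_J(\xi)\big)e^{\zeta V(\xi)}\,d\xi,\qquad V(\xi)=\int_0^\xi1_J\,\frac{q'}q .\tag{5.3}$$

It remains to choose $g$. Take a nonreal $\lambda_0\in\mathcal O$. The corresponding $\zeta_0$ is nonreal. Define $V_*>0$ and $\xi_*\in(0,1)$ by

$$V_*=\frac\pi{|\operatorname{Im}\zeta_0|},\qquad \frac{\xi_*}{1-\xi_*}=e^{V_*\operatorname{Re}\zeta_0}.$$

Fix a smooth bump $\Gamma$ with $0\le\Gamma\le1$ and support $[0,1]$. Choose it concave on an interval $[\xi_1,\xi_2]$, convex on the rest, and asymmetric, so that $\Gamma(\xi_1)<\Gamma(\xi_2)$. By continuity, there are an integer $K$ and $a\in(0,1]$ with

$$K\log\frac{1+2\varepsilon+a\Gamma(\xi_2)}{1+2\varepsilon+a\Gamma(\xi_1)}=V_* .$$

For small $\sigma>0$, set

$$g(\xi)=1+a\sum_{k=0}^{K-1}\Gamma\Big(\frac{K(\xi-\xi_*)}{\sigma}-k\Big).$$

Let $J$ consist of $[0,\xi_*]$, $[\xi_*+\sigma,1]$, and the $K$ intervals of concavity. Then $V=0$ on $[0,\xi_*]$ and $V=V_*$ on $[\xi_*+\sigma,1]$. In between, $V$ is bounded independently of $\sigma$. As $\sigma\to0$, the function (5.3) therefore converges locally uniformly to

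$$(1+\zeta)\big(\xi_*+(1-\xi_*)e^{\zeta V_*}\big),$$

which vanishes at $\zeta_0$.

Take an open disc about $\zeta_0$ whose points correspond to nonreal $\lambda\in\mathcal O$. By Hurwitz's theorem, we can fix $\sigma<0.01$ so that $F$ has a zero in this disc. By the same theorem, so does $F_h$ for all small $h$. Finally, $n_c/n\le(1+\sigma)/2+O(h)$. ∎

Both inequalities in (3.4) can thus fail, and the spectral radius of $T$ can be arbitrarily large. An eigenvalue with negative real part, together with the eigenvalue $1$, also prevents convergence of the stationary iteration under any real rescaling of the preconditioner.

The order $h^2$ cannot be lowered. For (5.1) with $1\le g\le2$, the identity (3.5) and the discrete Poincaré inequality along grid rows give $u^TAu\ge(c'h^2-\delta/2)\|u\|_D^2$, with an absolute constant $c'>0$. If $\delta\le\frac23c'h^2$, the right-hand sides in Lemma 3.1 are at most $\frac32u^TAu$. The argument for (3.9), with $\Theta=I$, then bounds the spectral radius of $T$ by $(1-1/(3\kappa))^{1/2}$ for every admissible partition.

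## 6. Conclusions

The column sum hypothesis of [12] cannot be replaced by a small relative tolerance independent of the mesh. For the Jacobi scheme and dominant convection that advances in a fixed direction, a defect $\delta$ costs about $\delta/h$ iterations in the worst case, up to logarithms. The critical size is then $\delta\approx h$. In a periodic channel the critical size is $\delta\approx h^2$, which is the size produced by a fixed smooth flow.

The difficulty can be removed before aggregation. Scaling the rows of (2.3) by the vector $\rho$ of Appendix A, whose entries lie in $[\frac13,2]$, makes all column sums nonnegative. This supports the use of conservative discretizations, or of restrictions adapted to a left near-null vector as in [3].

We have not closed the logarithmic gap in Corollary 4.7. We also do not know whether Theorem 5.1 has an analogue on a simply connected planar domain.

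## Appendix A

*Proof of Lemma 4.3.* Let $\mathcal A$ be the stencil (2.3) acting on all of $\mathbb Z^2$. On the grid, $Au\ge\mathcal Au$ if $u\ge0$ on the boundary, and $Au\le\mathcal Au$ if $u\le0$ there. We use repeatedly that $y\ge0$ and $y^TAu=z^Tu$.

(a) *Pointwise bound.* The rational function

$$\psi(\zeta)=\frac{4-\zeta-\zeta^{-1}-\zeta^p-\zeta^{-p}}{p+1-p\zeta^{-1}-\zeta^p}$$

is analytic near the unit circle. Indeed, the only zero of the denominator on the circle is a double zero at $1$, which the numerator cancels. If $E$ is the shift $(Ef)_s=f_{s+1}$, then $\psi(E)$ is bounded on $\ell^\infty(\mathbb Z)$.

For small $\varepsilon$, the equation $g\rho+\varepsilon\psi(E)\rho=1$ thus has a solution $\rho_s=1/g_s+O(\varepsilon)\in[\frac13,2]$. Applying $p+1-pE^{-1}-E^p$ to it gives $\mathcal A^T\rho=0$. Hence $A^T\rho\ge0$ everywhere, and $A^T\rho\ge\frac13$ in the row $j=1$. It follows that $y\le3\rho\le6$.

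(b) *Total mass.* The function $u=(N+1)(1-4^{-i}-4^{-j})-i-j$ is nonpositive on the boundary. For $\varepsilon\le\frac18$, both $\mathcal A4^{-i}$ and $\mathcal A4^{-j}$ are nonnegative, so $Au\le2(p+1)$. Also $u\ge N/4$ on the support of $z$. Hence $\sum_xy_x\ge cN^{3/2}$.

(c) *Mass near the source.* For $0<\vartheta\le1$ and $\varepsilon\le\frac18$,

$$\mathcal Ae^{-\vartheta j}=\big(g_s(1-e^{-\vartheta})-2\varepsilon(\cosh\vartheta-1)\big)e^{-\vartheta j}\ge\tfrac\vartheta3e^{-\vartheta j}.\tag{A.1}$$

Taking $\vartheta=1/(\tau N)$, for $N\ge1/\tau$, gives $\sum_{j<\tau N}\sum_iy_{ij}\le C\tau N^{3/2}$.

(d) *Transverse spread.* We have $\mathcal As=0$, and hence $\mathcal As^2\ge-C$. Let $u=(s^2+C_1N)e^{-j/N}$. By (A.1), the discrete product rule, and $|s|\le CN$,

$$\mathcal Au\ge e^{-j/N}\Big(\frac{s^2+C_1N}{3N}-C\Big)\ge\frac{s^2}{9N}$$

on the grid, if $C_1$ is large enough. Thus $\sum_xs^2y_x\le9N\,z^Tu\le CN^{5/2}$.

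By (c) and (d), the mass of $y$ outside $\Sigma_\tau$ is at most $C\tau N^{3/2}$, with $C$ independent of $\tau$. By (b), there is a fixed $\tau_0$ for which $\Sigma_{\tau_0}$ carries at least half of the mass. This set has $O(N^{3/2})$ nodes, so the Cauchy–Schwarz inequality gives $\|y\|^2\ge cN^{3/2}$.

By (a), $\|y-b\|^2\le C\tau N^{3/2}$. For small $\tau$ this is at most $0.05\|y\|^2$. Since $y^Tb=\|b\|^2=\|y\|^2-\|y-b\|^2$, the lemma follows. ∎

*Proof of Lemma 4.4.* Let $\Theta=\operatorname{diag}(e^{\vartheta j})$ and $D_g=\operatorname{diag}(g_s)$. Let $S_1$ and $S_2$ be the truncated shifts $(S_1u)_{ij}=u_{i+1,j}$ and $(S_2u)_{ij}=u_{i,j+1}$. Then

$$D_g^{-1}\Theta A\Theta^{-1}=(p+1)I-pS_1-e^{-\vartheta}S_2+O(\varepsilon).$$

The shifts have norm at most $1$, so $\|\Theta A^{-1}\Theta^{-1}\|\le C/\vartheta$ when $\varepsilon\le c\vartheta$. The condition number of $\Theta$ is at most $e^{\vartheta N}$. It therefore suffices to show that $B$ exists and that $\|\Theta B\Theta^{-1}\|\le C$, for then $X^{-1}=BA^{-1}$.

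By Lemma 4.1, $\Theta$ is constant on each aggregate and commutes with $\Pi$. Lemma 3.1(3) then settles scheme (J).

For (GS), put $M=M_1D^{-1}M_2$ and $\widetilde M=M_2D^{-1}M_1$. Since $M_1+M_2=A+D$,

$$B^{-1}=M^{-1}+(I-M_2^{-1}A)Z(I-AM_1^{-1}),\qquad \widetilde M=A+(M_1-A)D^{-1}(M_2-A).$$

If $P^T\widetilde MP$ is nonsingular, the Woodbury formula gives

$$B=M-M_1D^{-1}(M_2-A)\,\big[P(P^T\widetilde MP)^{-1}P^T\big]\,(M_1-A)D^{-1}M_2 .\tag{A.2}$$

All factors outside the bracket remain bounded after conjugation by $\Theta$.

For $\varepsilon=0$ we have $\widetilde M=(p+1)D_gY$, where

$$Y=\Big(I-\frac p{p+1}S_1\Big)\Big(I-\frac1{p+1}S_2\Big).$$

This is a two-level Toeplitz matrix. Its symbol does not vanish, and its argument has modulus at most $\arcsin\frac p{p+1}+\arcsin\frac1{p+1}<\frac\pi2$. Hence $u^TYu\ge c\|u\|^2$. In general,

$$\widehat M:=\Theta\widetilde M\Theta^{-1}=(p+1)D_g^{1/2}YD_g^{1/2}+O(L^{-1}+\varepsilon+\vartheta),$$

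so $u^T\widehat Mu\ge c\|u\|^2$ as well.

It follows that $P^T\widehat MP$ is nonsingular. The vector $u=P(P^T\widehat MP)^{-1}P^Tf$ satisfies $u^T\widehat Mu=u^Tf$, and so $\|P(P^T\widehat MP)^{-1}P^T\|\le C$. Because $\Theta$ is constant on aggregates, $P^T\widetilde MP$ is similar to $P^T\widehat MP$, and the matrix just bounded is the conjugate by $\Theta$ of the bracket in (A.2). Thus $\|\Theta B\Theta^{-1}\|\le C$. ∎
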